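# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE ADAPTIVE REGULARIZED SELF-CONSISTENT FIELD ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Milzarek, Ulbrich and Zhang regularized the self-consistent field (SCF) iteration for Kohn-Sham total energy minimization and proved that its first-order residual tends to zero. We give a short, self-contained proof of their theorem, for quadratic and cubic regularization at once. We assume that the quadratic parts of the models are uniformly bounded and that the energy gradient is Lipschitz continuous on the convex hull of the Stiefel manifold. Both conditions follow from the original hypotheses. The main observation is that the energy minus a small multiple of the cubed residual never increases. The residual norm therefore converges, and the customary analysis of its oscillations between two levels is not needed. The Cauchy decrease follows from one algebraic identity, without differentiating the search curve or the model.

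**Key words.** Kohn-Sham total energy minimization, orthogonality constraints, regularized SCF, global convergence, merit function

**AMS subject classifications.** 65K05, 65K10, 90C26, 90C30

## 1. Introduction

After discretization, a ground state calculation in Kohn-Sham (KS) density functional theory minimizes an energy over matrices with orthonormal columns. The standard SCF iteration for this problem need not converge. Wen, Milzarek, Ulbrich and Zhang [12] safeguarded it with an adaptive regularization term and allowed exact or approximate second-order information in the model. Their main theoretical result, Theorem 4.9 together with Corollary 4.10 of [12], is global convergence to the first-order optimality conditions. It assumes bounded model Hessians and a Lipschitz continuous Hamiltonian.

The proof in [12] adapts the analysis of cubic regularization by Cartis, Gould and Toint [5]. It first estimates the Cauchy decrease by a third-order Taylor expansion along a Cayley curve. It then shows that the residual has limit inferior zero. Finally, it excludes infinitely many passages of the residual between levels $2\epsilon$ and $\epsilon$, using two interlaced subsequences. The last stage is classical for trust-region methods [6, Theorem 6.4.6], and the recent unified theory of Rieussec and Bastin [10, Theorem 2.4] still rests on it.

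Related methods have been analyzed under other rules or hypotheses. Curtis, Lubberts and Robinson [7] obtain a concise analysis by tying the trust-region radius to the gradient norm. Agarwal, Boumal, Bullins and Cartis [1] treat cubic regularization on manifolds, with second-order accurate models and steps at which the model gradient is small. Hu, Milzarek, Wen and Yuan [9] extend quadratic regularization to Riemannian submanifolds. These settings do not include the cubic method of [12], which allows any bounded model Hessians and any step that achieves a fraction of the Cauchy decrease.

In this paper, we leave the algorithm of [12] unchanged and prove its convergence theorem with two short lemmas and one monotone quantity. If $W_k$ is the residual at the iterate $X_k$ and $E$ is the energy, then under the assumptions in the abstract

$$E(X_k)-\delta\|W_k\|^3$$

is nonincreasing for a fixed $\delta>0$. This one inequality replaces the whole last stage of the classical argument. The Taylor expansion in the first stage is replaced by the linear equation that defines the Cayley curve.

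Several ingredients have precedents. The estimates in our lemmas are versions of the usual ones [5, 6, 12]. The implicit form of the Cayley curve and its initial slope come from Wen and Yin [13], and deriving descent from first- and second-order bounds on a retraction is the approach of [4]. Reading a regularization parameter as a radius is common, see [5]. Differentiating a power of a function to control the function itself is familiar from Tao's variant of Barbălat's lemma [11]; see also [8, Lemma 6]. Similarly, Bottou [3] shows for stochastic gradient descent that the squared gradient norm converges before identifying its limit. We are not aware of an earlier use of this device for trust-region or adaptive regularization methods.

Section 2 describes the problem and the idea of the proof. Section 3 states the algorithm, and Section 4 contains the complete convergence analysis.

### 1.1. Notation

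For complex matrices, $A^*$ is the conjugate transpose, $\langle A,B\rangle:=\Re\operatorname{tr}(A^*B)$ is the real inner product, and $\|A\|$ is the Frobenius norm. Gradients refer to this inner product. The Stiefel manifold is $\mathcal M:=\{X\in\mathbb C^{n\times p}:X^*X=I\}$. Both $\mathcal M$ and its convex hull $\operatorname{conv}(\mathcal M)$ are compact [2]. We use the inequalities $\|AB\|\le\|A\|\|B\|$ and, for $X\in\mathcal M$, $\|AX\|\le\|A\|$. Result numbers in [12] refer to its preprint version.

## 2. Background and Motivation

### 2.1. Kohn-Sham Total Energy Minimization

The problem is

$$\min\ E(X)\quad\text{s.t.}\quad X\in\mathcal M, \tag{2.1}$$

where $E$ is real valued and differentiable on $\operatorname{conv}(\mathcal M)$, with gradient $G:=\nabla E$. In the KS model, $E$ is the sum of a polynomial in the real and imaginary parts of $X$ and an exchange-correlation term that depends on the density $\varrho(X)=\operatorname{diag}(XX^*)$. Its gradient is $G(X)=H(X)X$, where $H(X)$ is the Hamiltonian. The proof does not use this particular form.

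Stationarity is measured by the skew-Hermitian matrix

$$W(X):=G(X)X^*-XG(X)^*. \tag{2.2}$$

For $X\in\mathcal M$, we have $W(X)=0$ exactly when $G(X)=X\Lambda$ for some Hermitian $\Lambda$. In the KS model this is the Kohn-Sham equation.

### 2.2. Our Motivation

The regularization determines a length scale $\Delta$. At a point with residual norm $w$, an accepted step has length $O(\Delta)$ and lowers the energy by at least a constant times $\Delta w^2$. The difficulty is that $\Delta$ has no evident positive lower bound when the regularization is cubic. A small energy decrease therefore does not directly imply a small residual.

However, a step of length $O(\Delta)$ can lower $w$ by only $O(\Delta)$, and so it can lower $w^3$ by only $O(\Delta w^2)$. This is the order of the guaranteed energy decrease. When the two are compared, $\Delta$ cancels, however small it is. Section 4 makes this precise.

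## 3. The Regularized SCF Framework

We recall the method of [12]. Fix $\nu\in\{2,3\}$. At the iterate $X_k\in\mathcal M$, put $G_k:=G(X_k)$ and $W_k:=W(X_k)$. The model is

$$m_k(Z):=\langle G_k,Z-X_k\rangle+b_k(Z-X_k,Z-X_k)+\frac{\tau_k}{\nu}\|Z-X_k\|^\nu, \tag{3.1}$$

where $\tau_k>0$ and $b_k$ is a real-valued symmetric $\mathbb R$-bilinear form. The choice $b_k(S,T)=\frac12\langle H(X_k)S,T\rangle$ gives the regularized SCF model. The exact Hessian and quasi-Newton models of [12] are other choices of $b_k$.

Since $W_k$ is skew-Hermitian, its Cayley transform is defined and unitary. Hence the curve

$$Y_k(\sigma):=\Big(I+\frac\sigma2W_k\Big)^{-1}\Big(I-\frac\sigma2W_k\Big)X_k \tag{3.2}$$

lies in $\mathcal M$. The Cauchy step size $\sigma_k^c$ is the largest $\sigma\in\{1,\beta,\beta^2,\dots\}$ satisfying

$$m_k(Y_k(\sigma))\le-\frac\gamma2\,\sigma\|W_k\|^2. \tag{3.3}$$

A trial point is any $Z_k$ with

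$$Z_k\in\mathcal M,\qquad m_k(Z_k)\le\alpha\, m_k(Y_k(\sigma_k^c)). \tag{3.4}$$

It is assessed by the ratio

$$\rho_k:=\frac{E(Z_k)-E(X_k)}{m_k(Z_k)}, \tag{3.5}$$

and the next regularization parameter is chosen as

$$\tau_{k+1}\in\begin{cases}(0,\tau_k] & \text{if }\rho_k>\eta_2,\\ [\tau_k,\gamma_1\tau_k] & \text{if }\eta_1\le\rho_k\le\eta_2,\\ [\gamma_1\tau_k,\gamma_2\tau_k] & \text{if }\rho_k<\eta_1.\end{cases} \tag{3.6}$$

**Algorithm 1** (the regularized SCF method of [12]).

- **S0.** Take $X_0\in\mathcal M$, $\tau_0>0$, $\alpha,\beta,\gamma\in(0,1)$, $0<\eta_1\le\eta_2<1$ and $1<\gamma_1\le\gamma_2$. Set $k=0$.
- **S1.** Stop if $W_k=0$. Otherwise, find $Z_k$ satisfying (3.4).
- **S2.** Evaluate $\rho_k$ from (3.5).
- **S3.** If $\rho_k\ge\eta_1$, call the iteration *successful* and set $X_{k+1}=Z_k$. Otherwise, set $X_{k+1}=X_k$.
- **S4.** Choose $\tau_{k+1}$ by (3.6), increase $k$ by one, and return to S1.

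## 4. Convergence Theory

Throughout this section we write

$$w_k:=\|W_k\|,\qquad \Delta_k:=(1+\tau_k)^{-1/(\nu-1)}\in(0,1).$$

The number $\Delta_k$ is the length scale of Section 2.2.

### 4.1. Analysis of the Cauchy point

**Assumption 4.1.** *There is a constant $\kappa_B$ such that $|b_k(S,T)|\le\kappa_B\|S\|\|T\|$ for all $k,S,T$, and $G$ is Lipschitz continuous on $\operatorname{conv}(\mathcal M)$.*

In [12], the same bound on $b_k$ is assumed together with Lipschitz continuity of $H$ on $\operatorname{conv}(\mathcal M)$. On a compact set, sums and products of Lipschitz maps are Lipschitz and bounded. The hypothesis of [12] thus implies Assumption 4.1, since $G(X)=H(X)X$.

For the same reason, Assumption 4.1 makes $W$ Lipschitz and bounded. We may therefore fix $K\ge1$ such that, for all $X,Y\in\operatorname{conv}(\mathcal M)$ and all $k,S$,

$$\begin{gathered}\max\{\|G(X)\|,\ \|W(X)\|,\ \|X-Y\|\}\le K,\qquad |b_k(S,S)|\le K\|S\|^2,\\ \max\{\|G(X)-G(Y)\|,\ \|W(X)-W(Y)\|\}\le K\|X-Y\|.\end{gathered} \tag{4.1}$$

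**Lemma 4.2.** *Under Assumption 4.1, there is $c>0$ with the following property. Whenever $W_k\ne0$, steps S1 and S2 are well defined and*

$$-m_k(Z_k)\ge c\,\Delta_kw_k^2. \tag{4.2}$$

*Proof.* Let $\sigma>0$ and $S:=Y_k(\sigma)-X_k$. Multiplying (3.2) by $I+\frac\sigma2W_k$ gives

$$S=-\frac\sigma2W_k\big(X_k+Y_k(\sigma)\big)=-\sigma W_kX_k-\frac\sigma2W_kS. \tag{4.3}$$

The first expression shows that $\|S\|\le\sigma w_k$. Since $\frac12W_k$ is the skew-Hermitian part of $G_kX_k^*$, we have $\langle G_k,W_kX_k\rangle=\langle G_kX_k^*,W_k\rangle=\frac12w_k^2$. Inserting the second expression of (4.3) into the linear term of (3.1), and using $w_k^{\nu-2}\le K$, we get

$$\begin{aligned}m_k(Y_k(\sigma))&\le-\frac\sigma2w_k^2+\frac\sigma2Kw_k\|S\|+K\|S\|^2+\frac{\tau_k}{\nu}\|S\|^\nu\\ &\le-\frac\sigma2w_k^2\big(1-3K\sigma-K\tau_k\sigma^{\nu-1}\big).\end{aligned}$$

Put $\theta:=(1-\gamma)/(4K)<1$. If $\sigma\le\theta\Delta_k$, then $\sigma$ and $\tau_k\sigma^{\nu-1}$ are both at most $\theta$, so (3.3) holds. Consequently $\sigma_k^c$ exists and $\sigma_k^c\ge\beta\theta\Delta_k$. The point $Y_k(\sigma_k^c)$ satisfies (3.4), so trial points exist. By (3.3) and (3.4), each of them satisfies (4.2) with $c:=\alpha\beta\gamma\theta/2$. In particular, the denominator in (3.5) is negative. □

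### 4.2. Global Convergence

**Lemma 4.3.** *Under Assumption 4.1, there are $C_1,C_2>0$ such that, whenever $W_k\ne0$,*

$$\|Z_k-X_k\|\le C_1\Delta_k\qquad\text{and}\qquad(1-\rho_k)\,w_k^2\le C_2\Delta_k. \tag{4.4}$$

*Proof.* Let $s:=\|Z_k-X_k\|$. Since $m_k(Z_k)<0$, we have $0<s\le K$ and

$$\frac{\tau_k}{\nu}s^\nu\le Ks+Ks^2\le2K^2s.$$

Hence $(1+\tau_k)s^{\nu-1}\le K^2+2\nu K^2\le7K^2$, which gives the first bound with $C_1:=7K^2$.

Integrating $G$ along the segment from $X_k$ to $Z_k$ yields $E(Z_k)-E(X_k)\le\langle G_k,Z_k-X_k\rangle+\frac K2s^2$. By (3.1), (4.1) and (4.2),

$$1-\rho_k=\frac{E(Z_k)-E(X_k)-m_k(Z_k)}{-m_k(Z_k)}\le\frac{2Ks^2}{c\,\Delta_kw_k^2}\le\frac{2KC_1^2}{c}\cdot\frac{\Delta_k}{w_k^2}.$$

This is the second bound, with $C_2:=2KC_1^2/c$. □

**Theorem 4.4.** *Let Assumption 4.1 hold and let $\nu\in\{2,3\}$. Then Algorithm 1 either stops with $W_l=0$ for some $l\ge0$, or*

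$$\lim_{k\to\infty}\|W_k\|=0.$$

*Proof.* Suppose that the algorithm does not stop, and write $E_k:=E(X_k)$. By (4.2),

$$E_k-E_{k+1}\ge\eta_1c\,\Delta_kw_k^2\qquad\text{if iteration $k$ is successful.} \tag{4.5}$$

Thus $(E_k)$ is nonincreasing. It converges because $E$ is bounded on $\mathcal M$.

*The sequence $(w_k)$ converges.* Let $\delta:=\eta_1c/(3KC_1)$. At a successful iteration, the convexity of $t\mapsto t^3$ on $[0,\infty)$, followed by (4.1), (4.4) and (4.5), gives

$$\delta\,(w_k^3-w_{k+1}^3)\le3\delta\,w_k^2(w_k-w_{k+1})\le3\delta KC_1\Delta_kw_k^2\le E_k-E_{k+1}. \tag{4.6}$$

At an unsuccessful iteration, both ends of (4.6) are zero. So the bounded sequence $E_k-\delta w_k^3$ is nonincreasing and converges. Since $(E_k)$ converges, so does $(w_k)$.

*The limit is zero.* It suffices to find one subsequence along which $w_k\to0$.

If $(\tau_k)$ is bounded, then $\Delta_k$ stays away from zero. There are also infinitely many successful iterations, because each unsuccessful one multiplies $\tau_k$ by at least $\gamma_1>1$. Along the successful iterations, (4.5) gives $w_k\to0$.

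If $(\tau_k)$ is unbounded, consider the infinitely many $k$ with $\tau_{k+1}>\max_{j\le k}\tau_j$. For these indices, (3.6) gives $\rho_k\le\eta_2$ and $\tau_k\ge\tau_{k+1}/\gamma_2\to\infty$. Along them, (4.4) gives $(1-\eta_2)w_k^2\le C_2\Delta_k\to0$. □

Theorem 4.4 contains both Theorem 4.9 and Corollary 4.10 of [12]. Their additional alternative $E(X_k)\to-\infty$ cannot occur on the compact set $\mathcal M$. The proof also bounds each residual by the energy decrease still to come.

**Corollary 4.5.** *Let Assumption 4.1 hold and suppose that Algorithm 1 does not stop. Then every accumulation point of $(X_k)$ is stationary for (2.1). Moreover, with $\delta$ as above and $E_\infty:=\lim_kE(X_k)$,*

$$\delta\|W_k\|^3\le E(X_k)-E_\infty\qquad\text{for all }k.$$

*Proof.* The first claim follows from Theorem 4.4 and the continuity of $W$. The second holds because the nonincreasing sequence $E_k-\delta w_k^3$ has limit $E_\infty$. □

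**Remark 4.6.** Assumption 4.1 is strictly weaker than the hypothesis of [12]. Take the exchange-only KS model, in which $H(X)$ is a polynomial plus a nonzero multiple of $\operatorname{diag}(\varrho(X)^{1/3})$. For $X\in\mathcal M$ and $t\in[0,1]$, the point $tX$ lies in $\operatorname{conv}(\mathcal M)$, and the exchange term of $H(tX)$ is proportional to $t^{2/3}$. So $H$ is not Lipschitz continuous there. The corresponding term of $G$ acts on each row $y$ of $X$ as a multiple of the continuously differentiable map $y\mapsto\|y\|^{2/3}y$. Hence $G$ is Lipschitz continuous on $\operatorname{conv}(\mathcal M)$. Since $H$ is bounded on $\mathcal M$, Theorem 4.4 applies with the SCF choice $b_k(S,T)=\frac12\langle H(X_k)S,T\rangle$.

## 5. Conclusions

With bounded model Hessians and a Lipschitz continuous gradient, global convergence of the regularized SCF method follows from the three bounds in (4.2) and (4.4). Compactness lets a single scale $\Delta_k$ express all three, for either power of the regularization. The identity (4.3) supplies the Cauchy decrease without any derivatives of the curve or the model. The inequality (4.6) shows that the residual norm has a limit, so no analysis of its oscillations is required. Our results concern first-order global convergence only, and we have not addressed local rates.
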